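# Beyond the First Derivative: Smoothness of Optimal Values in Multi-Stage Linear Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

We ask how smooth the optimal value $V(\theta)$ of a multi-stage linear stochastic optimization problem is when its data are affine in a scalar parameter $\theta$ and no smoothness is imposed on the distribution. Suppose first that $\theta$ moves only costs and right-hand sides, and that the value stays finite when the two are moved separately. If the matrices are deterministic and the right-hand sides have bounded slopes, the possible $V$ are exactly the primitives of functions of bounded variation. If the matrices may be random, they are exactly the functions that satisfy a trapezoid inequality, and $V'$ can be a nowhere differentiable Weierstrass function. If $\theta$ also enters the columns of the $n$ first-stage decisions and bounded primal and dual solutions exist, then $V'$ has finite $p$-variation for all $p>n+2$. No Hölder exponent works in all dimensions. For every $\alpha\in(0,1)$, we construct a three-stage problem with simple recourse and bounded, continuously distributed data whose value has no expansion of order $1+\alpha$ at any point. We also construct two-stage problems of fixed size in which an arbitrarily small shift $\varepsilon$ of the right-hand side changes $V'$ by at least $\varepsilon^\alpha$ on average.

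*Key words:* sensitivity analysis, envelope theorem, second derivatives, parametric linear programming, $p$-variation

## 1. Introduction

The derivatives of the optimal value of a planning problem serve as shadow prices and as hedge ratios. For multi-stage stochastic linear optimization problems (MSLPs), Terça and Wozabal (2021) compute them by sampling the derivative of the Lagrangian along an optimal policy. A distinctive feature of their setting is that one parameter may move costs, right-hand sides, and matrices at the same time.

In this paper, we ask how regular the resulting derivative is as a function of the parameter. There are two reasons to ask.

Firstly, Terça and Wozabal propose extending their method to second derivatives such as the gamma of a contract. This presupposes that second derivatives exist, at least almost everywhere.

Secondly, their derivatives are computed from a discrete approximation of the underlying process. How an error in the optimal value carries over to the derivative depends on how fast the derivative can oscillate. Bounds on these oscillations must not deteriorate as the number of scenarios grows.

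Both issues are easy if the parameter enters affinely in the costs alone or in the right-hand sides alone, since $V$ is then convex or concave. Less is known otherwise. Milgrom and Segal (2002) give conditions under which saddle values are absolutely continuous and satisfy the envelope formula almost everywhere. Guigues et al. (2023) compute directional derivatives of MSLPs, and Le Franc et al. (2022) study differentiability for multi-stage problems that are convex in the parameter. With finitely many scenarios, $V$ is piecewise rational (see Freund 1985), but this gives no bound that is uniform in the number of scenarios. We are not aware of earlier results on the regularity of $V'$ under simultaneous variation that hold for arbitrary distributions.

We find that the answer is decided by the matrices. The data are affine in $\theta$ throughout. In the first two cases, the matrices do not depend on $\theta$, and we assume that the value stays finite when costs and right-hand sides are varied separately.

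1. *Deterministic matrices.* If the right-hand sides have bounded slopes, the possible $V'$ are exactly the functions of bounded variation (Theorem 4). Second derivatives therefore exist almost everywhere.
2. *Random matrices.* The possible $V$ are characterized by a trapezoid inequality (Theorem 3). The second derivative may exist nowhere, in an example without relatively complete recourse. Nevertheless, an error $\varepsilon$ in the value causes a mean error $O(\sqrt\varepsilon)$ in the derivative.
3. *Matrices that depend on $\theta$.* If only the columns of the $n$ first-stage decisions vary and bounded primal and dual solutions exist, the mean error is $O(\varepsilon^{1/(n+3)})$ (Theorem 2). The exponent must tend to zero as $n$ grows (Theorem 5). With three stages, $V$ may have no expansion of order $1+\alpha$ anywhere, even with simple recourse and bounded, continuously distributed data (Theorem 6).

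Several of our tools have precedents. The starting inequality is the one used by Milgrom and Segal (2002), and we combine it with a forbidden-alternation argument in the style of Davenport and Schinzel (1965). Theorem 3 describes restrictions of convex-concave functions to the diagonal. Kurka and Pokorný (2017) study the analogous problem for separately convex functions. The exchange argument behind Theorem 4 is modeled on Cook et al. (1986), and Cslovjecsek et al. (2021) prove related scenario-independent proximity bounds for integer programs. The sources of our constructions are named in Section 4.

Section 2 bounds the oscillations of envelope derivatives in an abstract setting. Section 3 treats the three classes of MSLPs, Section 4 contains the examples with simple recourse, and Section 5 lists open questions.

## 2. Envelope Inequalities

In this section, we isolate the property of optimal values on which our upper bounds rest. Let $\Theta=[0,1]$ and $[n]=\{1,\dots,n\}$. For $V:\Theta\to\mathbb R$ and $\theta<\tau$, write
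$$m(\theta,\tau)=\frac{V(\tau)-V(\theta)}{\tau-\theta}.$$
A function $g$ has *finite $p$-variation* if the sums $\sum_i|g(\theta_{i+1})-g(\theta_i)|^p$ are bounded over all finite increasing sequences in $\Theta$.

**DEFINITION 1.** An *envelope representation* of $V$ with dimension $r\ge1$ and bound $\Lambda>0$ consists of points $X_\theta\in[-1,1]^r$ and affine functions $\ell_\theta:[-1,1]^r\to[-\Lambda,\Lambda]$ such that
$$V(\tau)-V(\theta)\ge(\tau-\theta)\,\ell_\tau(X_\theta)\qquad\text{for all }\theta,\tau\in\Theta.\tag{1}$$
Its *envelope derivative* is $g(\theta)=\ell_\theta(X_\theta)$.

In applications, $X_\theta$ comes from a primal solution and $\ell_\theta$ from a dual solution. Neither has to be unique or continuous in $\theta$.

**THEOREM 1.** *Let $V$ have an envelope representation with dimension $r$ and bound $\Lambda$, and let $0<\delta\le2\Lambda$. Any family of non-overlapping intervals $[\theta_i,\tau_i]$ with $|g(\tau_i)-g(\theta_i)|\ge\delta$ has at most $(22\Lambda/\delta)^{r+1}$ members. Consequently, $g$ has finite $p$-variation for every $p>r+1$. Moreover, $V$ is Lipschitz, and $V'=g$ outside a countable set.*

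*Proof.* We scale so that $\Lambda=1$. Each $\ell_\theta$ is then 1-Lipschitz in the maximum norm, and (1) reads
$$\ell_\tau(X_\theta)\le m(\theta,\tau)\le\ell_\theta(X_\tau)\qquad(\theta<\tau).$$
In particular, $V$ is 1-Lipschitz.

Partition the cube into $N=\lceil2/\eta\rceil^r$ cells of diameter at most $\eta$. Write $\theta\sim\tau$ if $X_\theta$ and $X_\tau$ lie in the same cell. If $\theta<\tau$ and $\theta\sim\tau$, then
$$g(\tau)-\eta\le m(\theta,\tau)\le g(\theta)+\eta.\tag{2}$$
For any $\upsilon$ strictly between them, we also have
$$m(\upsilon,\tau)\le\ell_\upsilon(X_\tau)\le\ell_\upsilon(X_\theta)+\eta\le m(\theta,\upsilon)+\eta.$$
Since $m(\theta,\tau)$ is a convex combination of $m(\theta,\upsilon)$ and $m(\upsilon,\tau)$, this gives
$$m(\upsilon,\tau)-\eta\le m(\theta,\tau)\le m(\theta,\upsilon)+\eta.$$
Hence, whenever $\upsilon_1<\upsilon_2<\upsilon_3<\upsilon_4$ with $\upsilon_1\sim\upsilon_3$ and $\upsilon_2\sim\upsilon_4$,
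$$g(\upsilon_4)\le m(\upsilon_2,\upsilon_4)+\eta\le m(\upsilon_2,\upsilon_3)+2\eta\le m(\upsilon_1,\upsilon_3)+3\eta\le g(\upsilon_1)+4\eta.\tag{3}$$

Consider $K$ upcrossings of a band $[a,a+5\eta]$, that is, points $\theta_1<\tau_1<\dots<\theta_K<\tau_K$ with $g(\theta_i)\le a$ and $g(\tau_i)\ge a+5\eta$. Let $i<K$. If $\theta_{i+1}\sim\theta_j$ for some $j\le i$ and $\tau_i\sim\tau_k$ for some $k>i$, then $(\theta_j,\tau_i,\theta_{i+1},\tau_k)$ violates (3). So $\theta_{i+1}$ is the first of the $\theta$'s in its cell, or $\tau_i$ is the last of the $\tau$'s in its cell. Each alternative occurs for at most $N-1$ indices $i<K$, so $K\le2N-1$. Between two downcrossings there is an upcrossing, so there are at most $2N$ downcrossings.

Take $\eta=\delta/10$. Every increment of size at least $\delta$ crosses one of the at most $4/\delta$ bands $[5\eta j,5\eta(j+1)]\subseteq[-1,1]$ with $j\in\mathbb Z$. The number of intervals is therefore at most
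$$(16/\delta)\lceil20/\delta\rceil^r\le(22/\delta)^{r+1}.$$
Grouping increments by dyadic size gives finite $p$-variation for $p>r+1$. In particular, $g$ has one-sided limits and at most countably many discontinuities.

Finally, in any subset of $\mathbb R$, only countably many points are isolated from the left or from the right. Apply this to the classes of $\sim$ for $\eta=1,1/2,1/3,\dots$. At every remaining point where $V$ is differentiable, (2) yields $V'=g$. Thus $V$ is a primitive of $g$, and $V'=g$ at every continuity point of $g$. $\square$

The bound on oscillations controls the effect of approximating $V$.

**COROLLARY 1.** *Let $V$ and $\tilde V$ have envelope representations with dimension $r$ and bound $\Lambda$. If $|V-\tilde V|\le\varepsilon\le\Lambda$ on $\Theta$, then*
$$\int_0^1|V'-\tilde V'|\,d\theta\le130\,\Lambda\,(\varepsilon/\Lambda)^{1/(r+2)}.$$

*Proof.* Let $\Lambda=1$, $\varepsilon>0$, and $0<s\le1$. Let $E_\delta$ be the set of $\theta\in[0,1-s]$ with $|g(\theta)-m(\theta,\theta+s)|>\delta$. For each such $\theta$, there is a $\tau\in(\theta,\theta+s]$ with $|g(\tau)-g(\theta)|>\delta$. By Theorem 1, a maximal $s$-separated subset of $E_\delta$ has at most $(22/\delta)^{r+1}$ points. So $E_\delta$ has measure at most $\min\{1,2s(22/\delta)^{r+1}\}$. Integrating over $\delta$ gives
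$$\int_0^{1-s}|g(\theta)-m(\theta,\theta+s)|\,d\theta\le44(2s)^{1/(r+1)}.$$
The same holds for $\tilde V$, and the two difference quotients differ by at most $2\varepsilon/s$. The integral in the statement is thus at most $88(2s)^{1/(r+1)}+2\varepsilon/s+2s$. Choose $s=\varepsilon^{(r+1)/(r+2)}$. $\square$

## 3. Smoothness Theorems for Multi-Stage Stochastic Programming

Let $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$ be a filtration with $\mathcal F_1$ trivial. We consider
$$V(\theta)=\sup_x\Big\{\mathbb E\sum_{t=1}^T\langle c_t(\theta),x_t\rangle\ :\ W_t(\theta)x_t+T_t(\theta)x_{t-1}\le h_t(\theta)\ \text{a.s.},\ t\in[T]\Big\},\tag{4}$$
where $x_0=0$ and $x$ ranges over adapted, square-integrable policies. The data are adapted and affine in $\theta$. The matrices are bounded, and $c$ and $h$ are square-integrable. We abbreviate the constraints as $A(\theta)x\le h(\theta)$ and denote the slopes in $\theta$ by $A'$, $c'$, and $h'$.

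### 3.1. Parameters in the Matrices

The Lagrangian of (4) is $\mathcal L(x,\lambda,\theta)=\mathbb E[\langle c(\theta),x\rangle+\langle\lambda,h(\theta)-A(\theta)x\rangle]$ for $\lambda\ge0$. Its derivative in $\theta$ is
$$G(x,\lambda)=\mathbb E[\langle c',x\rangle+\langle\lambda,h'-A'x\rangle],$$
the expression sampled by Terça and Wozabal (2021).

**THEOREM 2.** *Suppose that only the columns of $A$ belonging to the first-stage decision $x_1\in\mathbb R^n$ depend on $\theta$. Suppose that $\mathcal L(\cdot,\cdot,\theta)$ has saddle points $(x^\theta,\lambda^\theta)$, $\theta\in\Theta$, that are uniformly bounded in $L^2$. Then Theorem 1 and Corollary 1 apply with $g(\theta)=G(x^\theta,\lambda^\theta)$ and $r=n+1$. If $c_t'=0$ for $t\ge2$, they apply with $r=n$.*

*Proof.* The saddle point inequalities give
$$V(\tau)\ge\mathcal L(x^\theta,\lambda^\tau,\tau)=\mathcal L(x^\theta,\lambda^\tau,\theta)+(\tau-\theta)G(x^\theta,\lambda^\tau)\ge V(\theta)+(\tau-\theta)G(x^\theta,\lambda^\tau).$$
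By assumption, $G(x,\lambda^\tau)$ is an affine function of $(x_1,\mathbb E\langle c',x\rangle)\in\mathbb R^{n+1}$ with uniformly bounded coefficients. Rescaling this vector gives (1). If $c_t'=0$ for $t\ge2$, its last coordinate is a linear function of $x_1$ and can be dropped. $\square$

The structural hypothesis holds for every two-stage problem whose recourse matrix does not depend on $\theta$.

### 3.2. Random Matrices That Do Not Depend on the Parameter

For the rest of this section, let $A'=0$. We give costs and right-hand sides separate parameters:
$$S(\theta,\tau)=\sup_x\{\mathbb E\langle c(\theta),x\rangle:Ax\le h(\tau)\ \text{a.s.}\}.$$
We call the problem *regular* if $S$ is finite on $J\times J$ for an open interval $J\supset\Theta$. Neither optimal policies nor multipliers are required to exist.

The function $S$ is convex in $\theta$ and concave in $\tau$, and $V(\theta)=S(\theta,\theta)$. For a regular problem, $S$ is Lipschitz on compact subsets of $J\times J$ (Rockafellar 1970, Theorem 35.1). Its right partial derivatives
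$$g_c(\theta)=\partial_1^+S(\theta,\theta),\qquad g_h(\theta)=\partial_2^+S(\theta,\theta)$$
are therefore bounded on $\Theta$.

**THEOREM 3.** *A function $V:\Theta\to\mathbb R$ is the optimal value of a regular problem (4) with $A'=0$ if and only if there are a bounded function $g$ and a nondecreasing function $\rho$ on $\Theta$ such that*
$$\Big|\,m(\theta,\tau)-\frac{g(\theta)+g(\tau)}2\,\Big|\le\rho(\tau)-\rho(\theta)\qquad(\theta<\tau).\tag{5}$$
*In this case, $V'=g$ outside a countable set, and $V$ is the value of a two-stage problem with two decision variables and one uniform random variable.*

*Proof.* Under the substitution $g_c=g/2+\rho$ and $g_h=g/2-\rho$, inequality (5) is equivalent to
$$V(\tau)-V(\theta)\ge(\tau-\theta)\big(g_c(\theta)+g_h(\tau)\big)\qquad\text{for all }\theta,\tau\in\Theta.\tag{6}$$
Note that (5) by itself forces $\rho$ to be nondecreasing.

For a regular problem, convexity and concavity give
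$$V(\theta)+(\tau-\theta)g_c(\theta)\le S(\tau,\theta)\le V(\tau)+(\theta-\tau)g_h(\tau),$$
which implies (6).

Conversely, let (6) hold with bounded $g_c$ and $g_h$. This is an envelope representation of dimension one. By Theorem 1, $V$ is Lipschitz, $V'=g$ outside a countable set, and $g$ is Borel measurable. Hence so is $g_h$. Let $\xi$ be uniform on $[0,1]$ and revealed in the second stage. With first-stage decisions $y$ and $z$, consider
$$\max_{y,z}\big\{\theta y+z\ :\ |y|\le\sup|g_c|,\quad \xi y+z\le V(\xi)+(\theta-\xi)g_h(\xi)\ \text{a.s.}\big\}.\tag{7}$$
This problem is regular, and its matrix does not depend on $\theta$. Letting $\xi\to\theta$ along realizations that satisfy the constraint shows that its value is at most $V(\theta)$. By (6), the point $y=g_c(\theta)$, $z=V(\theta)-\theta g_c(\theta)$ is feasible, and it attains this value. $\square$

Condition (5) limits the error of the trapezoid rule for $g$. It holds, for instance, for the smoothness class of Zygmund (1945), which contains nowhere differentiable functions.

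**COROLLARY 2.** *There is a regular two-stage problem with $A'=0$ and bounded data whose optimal value is $V(\theta)=\sum_{k\ge0}4^{-k}\sin(2^k\theta)$. This function is continuously differentiable, and $V'$ has no finite derivative at any point.*

*Proof.* Let $g=V'=\sum_k2^{-k}\cos(2^k\theta)$ and $s=\tau-\theta$. The $k$th term contributes at most $\min\{2^ks^2/12,\,2^{1-k}\}$ to the left-hand side of (5). Splitting the sum at $2^ks=1$ bounds the total by $5s$, so (5) holds with $\rho(\theta)=5\theta$. Hardy (1916) proved that $\sum_ka^k\cos(b^k\theta)$ has no finite derivative at any point if $0<a<1$ and $ab\ge1$. $\square$

Despite this irregularity, first derivatives can be approximated at the same rate as in the convex case.

**COROLLARY 3.** *Let $V$ and $\tilde V$ each satisfy (5) with $|g|\le\Lambda$ and $\rho(1)-\rho(0)\le\Lambda$. If $|V-\tilde V|\le\varepsilon\le\Lambda$, then $\int_0^1|V'-\tilde V'|\,d\theta\le7\sqrt{\Lambda\varepsilon}$.*

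*Proof.* Add the signed trapezoid errors on $[\theta-s,\theta]$ and $[\theta,\theta+s]$, and subtract the one on $[\theta-s,\theta+s]$. This gives
$$|m(\theta-s,\theta+s)-g(\theta)|\le2\big(\rho(\theta+s)-\rho(\theta-s)\big).$$
The right-hand side integrates to at most $4s\Lambda$ over $[s,1-s]$. The two boundary intervals contribute at most $4s\Lambda$ to the integral in the statement, which is therefore at most $12s\Lambda+\varepsilon/s$. Take $s=\sqrt{\varepsilon/(12\Lambda)}$. $\square$

### 3.3. Deterministic Matrices

The only random matrix entry in (7) is the coefficient $\xi$. We now show that some randomness in the matrix is essential. The tool is a version of Hoffman's error bound for adapted policies, with a constant that does not depend on the distribution.

**LEMMA 1.** *Let $M$ be a deterministic matrix whose columns are grouped into $T$ stages. There is a constant $\kappa$, depending only on $M$ and this grouping, with the following property. Let $b$ be an $\mathcal F_T$-measurable vector with $b\ge-\delta$ componentwise, where $\delta\ge0$. If $Me\le b$ has an adapted solution, then it has an adapted solution with $\|e\|_\infty\le\kappa\delta$ almost surely.*

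*Proof.* We use induction on $T$; the case $T=0$ is trivial. Write $Me=M^-e^-+M^+e_T$, where $e^-=(e_1,\dots,e_{T-1})$.

By Fourier–Motzkin elimination, there is a matrix $N\ge0$, depending only on $M^+$, such that $M^+y\le v$ is solvable exactly if $Nv\ge0$. In that case, its solution $y(v)$ of least Euclidean norm is a Borel function of $v$. By Hoffman (1952), it satisfies $\|y(v)\|_\infty\le\kappa_0\|\min(v,0)\|_\infty$ with $\kappa_0$ depending only on $M^+$.

Let $w$ be the given solution and $\|N\|$ the largest row sum of $N$. Define, componentwise,
$$b^-=\max\{NM^-w^-,\,-\|N\|\delta\}.$$
This vector is $\mathcal F_{T-1}$-measurable and satisfies $-\|N\|\delta\le b^-\le Nb$. Moreover, $w^-$ solves $NM^-e^-\le b^-$. By induction, this system has an adapted solution $e^-$ bounded by a constant times $\delta$. Since $N(b-M^-e^-)\ge0$, we may set $e_T=y(b-M^-e^-)$, which is also bounded by a constant times $\delta$. $\square$

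**THEOREM 4.** *A function $V:\Theta\to\mathbb R$ is the optimal value of a regular problem (4) with deterministic $A$, $A'=0$, and bounded $h'$ if and only if it is a primitive of a function of bounded variation. In particular, every such $V$ has a second-order Taylor expansion at almost every point.*

*Proof.* Let $x$ be feasible for $h(\tau)$ and $\bar x$ be feasible for $h(\bar\tau)$. Put $w=\bar x-x$ and $\Delta=h(\bar\tau)-h(\tau)$. The system
$$\min\{\Delta,Aw\}\le Ae\le\max\{\Delta,Aw\}$$
has the adapted solution $e=w$. Lemma 1, applied to the matrix with blocks $A$ and $-A$, yields an adapted solution with $\|e\|_\infty\le\kappa\|h'\|_{L^\infty}|\bar\tau-\tau|$. For this solution,
$$A(x+e)\le\max\{Ax+\Delta,A\bar x\}\le h(\bar\tau),\qquad A(\bar x-e)\le\max\{A\bar x-\Delta,Ax\}\le h(\tau).$$
With $C=\kappa\|h'\|_{L^\infty}\,\mathbb E\|c'\|_1$, it follows that
$$S(\theta,\bar\tau)+S(\bar\theta,\tau)\ge\mathbb E\langle c(\theta),x\rangle+\mathbb E\langle c(\bar\theta),\bar x\rangle-C|\bar\theta-\theta||\bar\tau-\tau|.$$
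Take suprema over $x$ and $\bar x$, and repeat the argument with $\tau$ and $\bar\tau$ interchanged. We obtain
$$|S(\theta,\tau)+S(\bar\theta,\bar\tau)-S(\theta,\bar\tau)-S(\bar\theta,\tau)|\le C|\bar\theta-\theta||\bar\tau-\tau|.$$
Hence $\partial_1^+S$ is $C$-Lipschitz in its second argument. It is nondecreasing in its first argument, so $g_c(\theta)+C\theta$ is nondecreasing. Similarly, $g_h(\theta)-C\theta$ is nonincreasing. By the proof of Theorem 3, $V$ is a primitive of $g_c+g_h$, which has bounded variation.

Conversely, a primitive of a function of bounded variation can be written as
$$V(\theta)=a_0+a_1\theta+k_1\mathbb E(\theta-\zeta_1)_+-k_2\mathbb E(\theta-\zeta_2)_+$$
with $k_1,k_2\ge0$ and random variables $\zeta_1,\zeta_2\in[0,1]$. This is the maximum of
$$(a_0+a_1\theta)x_1+\mathbb E[k_1(\theta-\zeta_1)y_1-k_2y_2]$$
subject to $x_1=1$ and the second-stage constraints $0\le y_1\le1$, $y_2\ge0$, and $y_2\ge\theta-\zeta_2$. That problem has the required form. $\square$

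## 4. Examples with Simple Recourse

Problem (7) lacks relatively complete recourse. When $\theta$ enters a matrix, much worse behavior occurs in problems with complete recourse. For a boundedly supported distribution $\mu$ of $(a,a',b)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$, consider the two-stage problem
$$V_\mu(\theta)=\max_{x,y}\big\{-\mathbb E\,y\ :\ x\in[-1,1]^n,\ y\ge0,\ y\ge\langle a+\theta a',x\rangle-b\big\}.\tag{8}$$
We work with the expected shortage
$$f_\mu(\theta)=-V_\mu(\theta)=\min_{x\in[-1,1]^n}\mathbb E\big(\langle a+\theta a',x\rangle-b\big)_+.$$
By the minimax theorem, saddle points exist, and the multiplier of the shortage constraint lies in $[0,1]$. Theorem 2 therefore applies with $r=n$.

### 4.1. A Two-Stage Problem

We first show that a scalar product in fixed dimension can compare $B$ integers with a margin much larger than $1/B$. The first step of the proof is the standard low-rank approximation of the greater-than matrix (see Alon et al. 2013). The second step reuses the same coordinates at all scales, in the spirit of Assouad (1983). Antonelli and Young (2024) construct related curves in the Heisenberg group.

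**LEMMA 2.** *For every $\beta\in(0,1)$, there are integers $\nu\ge3$ and $r=O(\beta^{-3}\log^3(2/\beta))$ with the following property. For every $B=2^{\nu q}$ with $q\ge1$, there are vectors $X(d),Y(d)\in[-1,1]^r$, $0\le d<B$, such that $\Gamma(d,e)=\langle X(d),Y(e)\rangle$ satisfies*
$$\Gamma(d,d)=0,\qquad \tfrac14B^{-\beta}\le\operatorname{sign}(d-e)\,\Gamma(d,e)\le1\quad(d\ne e).$$

*Proof.* Choose $\nu=O(\beta^{-1}\log(2/\beta))$ such that $\omega=1/(24(\nu+1))$ satisfies $\omega^2\ge2^{-\beta\nu}$.

First consider integers with $\nu$ bits, and index coordinates by nonempty binary words of length at most $\nu$. Let $u(d)$ be the indicator vector of the prefixes of $d$. Let $v(e)$ be supported on the words obtained from a prefix of $e$ by flipping its last bit. Its entry is $+1$ if the resulting word ends in 1, and $-1$ otherwise. Both vectors have squared norm $\nu$, and $\langle u(d),v(e)\rangle=\operatorname{sign}(d-e)$.

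By the lemma of Johnson and Lindenstrauss (1984), $K$ unit vectors can be mapped to dimension $O(\epsilon^{-2}\log K)$ while changing all scalar products by at most $\epsilon$. We apply it with $\epsilon=1/(4\nu)$. We may thus assume that $u$ and $v$ have dimension $O(\nu^3)$, have squared norms at most $\nu+1$, and satisfy
$$\operatorname{sign}(d-e)\,\langle u(d)-u(e),v(e)\rangle\ge\tfrac12\qquad(d\ne e).$$

Now let $d,e<B$ have digits $d_1,\dots,d_q$ and $e_1,\dots,e_q$ in base $2^\nu$, most significant first. Define
$$\Gamma(d,e)=\sum_{i\le j}\omega^{i+j}\langle u(d_i)-u(e_i),v(e_j)\rangle+\sum_{i>j}\omega^{i+j}\langle u(d_i),v(e_j)-v(d_j)\rangle.$$
This equals $\langle\sum_i\omega^iu(d_i),\sum_j\omega^jv(e_j)\rangle$ minus a function of $d$ and a function of $e$. It is therefore a scalar product $\langle X(d),Y(e)\rangle$ with two additional coordinates. By the choice of $\omega$, all coordinates and $\Gamma$ itself lie in $[-1,1]$. Clearly $\Gamma(d,d)=0$.

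If $d$ and $e$ first differ in position $k$, all terms with $\min(i,j)<k$ vanish. The term $i=j=k$ has the sign of $d-e$ and absolute value at least $\omega^{2k}/2$. The absolute values of the remaining terms add up to at most
$$2(\nu+1)\,\omega^{2k}\big((1-\omega)^{-2}-1\big)\le6(\nu+1)\,\omega^{2k+1}=\omega^{2k}/4.$$
Since $\omega^{2k}\ge\omega^{2q}\ge B^{-\beta}$, the claim follows. $\square$

We use these vectors to give $f_\mu$ the shape of a saw blade. One scenario per tooth would not suffice, because the small probabilities would flatten the teeth. Instead, we split $\theta$ into $L$ digits and use only constraints that involve two digits at a time. Products are replaced by new variables, as in Sherali and Adams (1990). This produces on the order of $B^L$ teeth from $O(B^2)$ scenarios.

Fix $\alpha\in(0,1)$, and take $r$ and $B$ from Lemma 2 with $\beta=\alpha/4$. Set
$$L=\lceil8/\alpha\rceil,\qquad n=r(L+L^2)=O(\alpha^{-6}),\qquad\delta=B^{-L}.$$
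A *test point* is a number $\sum_{j=1}^Le_jB^{-j}$ with digits $0\le e_j<B$ such that $e_L$ is odd and $e_2,\dots,e_L\in[B/4,3B/4)$. There are $2^{-L}/\delta$ test points, and they are odd multiples of $\delta$.

**LEMMA 3.** *For all sufficiently large $B=2^{\nu q}$, there is a finitely supported distribution $\mu$ on $[-1,1]^{2n+1}$ with the following properties.*

1. *For each even multiple $\theta_0\in[0,1)$ of $\delta$, there is an $x\in[-1,1]^n$ such that $\langle a+\theta a',x\rangle-b\le|\theta-\theta_0|$ for every scenario and every $\theta$.*
2. *At every test point, $f_\mu(\theta)\ge2^L\delta^{1+\alpha}$.*

*Proof.* Let $\gamma=B^{-\alpha/4}/4$. The decision $x$ consists of blocks $x_k,x_{jk}\in\mathbb R^r$ for $j,k\in[L]$. For digits $e$ and $e'$, define the linear forms
$$Q_{jk}(e,e')=\big\langle Y(e'),\,x_{jk}-(e/B)x_k\big\rangle,\qquad Q_k(e)=Q_{kk}(e,e).$$
Define also the vectors
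$$R_k=\sum_{j=1}^LB^{1-j}x_{jk}-\theta x_k.$$
The scenarios are equally likely. Their functions $\langle a+\theta a',x\rangle-b$ are:

- (i) $-\gamma Q_{jk}(e,e')-Q_j(e)$, for $j<k$ and all $e,e'$;
- (ii) $-Q_{jk}(e,e')/B-\frac34Q_k(e')$, for $j>k$, $e\in[B/4,3B/4)$, and all $e'$;
- (iii) $\gamma/B-Q_L(e)$, for odd $e$;
- (iv) the coordinates of $R_k$ and of $-R_k$, for $k\in[L]$.

All coefficients lie in $[-1,1]$, and the number of scenarios is $M\le L^2B^2+2Lr$.

For part 1, write $\theta_0=\sum_jd_jB^{-j}$, where $d_L$ is even. Choose $x_k=X(d_k)$ and $x_{jk}=(d_j/B)X(d_k)$. Then
$$Q_{jk}(e,e')=(d_j-e)\,\Gamma(d_k,e')/B,\qquad R_k=(\theta_0-\theta)X(d_k).$$
Lemma 2 gives
$$Q_j(e)\ge\gamma|d_j-e|/B,\qquad Q_k(e')\ge|\Gamma(d_k,e')|/B.$$
The first inequality makes (i) and (iii) nonpositive. The second makes (ii) nonpositive, since $|d_j-e|\le3B/4$ there. The functions (iv) are at most $|\theta-\theta_0|$.

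For part 2, let $\theta=\sum_je_jB^{-j}$ be a test point, and let $x$ attain $f_\mu(\theta)$. At $x$, each of the functions (i)–(iv) is at most $v=Mf_\mu(\theta)$. By (iv),
$$rv\ge\langle Y(e_k),R_k\rangle=\sum_{j=1}^LB^{1-j}Q_{jk}(e_j,e_k).\tag{9}$$
Let $D_k=B^{1-k}Q_k(e_k)$, which is the summand with $j=k$. By (i), a summand with $j<k$ is at least $-(D_j+v)/\gamma$. By (ii), a summand with $j>k$ is at least $-v-\frac34B^{1+k-j}D_k$. Since $B\ge8$, we have $\frac34\sum_{j>k}B^{1+k-j}\le\frac67$. Thus (9) implies
$$(D_k)_+\le\frac7\gamma\Big((r+L)v+\sum_{j<k}(D_j)_+\Big).$$
The expression in parentheses grows by a factor of at most $8/\gamma$ when $k$ increases by one. Consequently,
$$v+(D_L)_+\le(8/\gamma)^L(r+L)\,v.$$
On the other hand, (iii) gives $v+D_L\ge\gamma\delta$. With a constant $c>0$ depending only on $\alpha$, we conclude that
$$f_\mu(\theta)\ge\frac{\gamma\delta\,(\gamma/8)^L}{(r+L)M}\ge c\,\delta\,B^{-2-(L+1)\alpha/4}\ge c\,\delta^{1+3\alpha/4}.$$
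For large $B$, this exceeds $2^L\delta^{1+\alpha}$. $\square$

**THEOREM 5.** *For every $\alpha\in(0,1)$, there is a dimension $n=O(\alpha^{-6})$ with the following property. Along a sequence $\varepsilon\to0$, there are finitely supported distributions $\mu$ on $[-1,1]^{2n+1}$ such that, if $\tilde\mu$ results from $\mu$ by adding $\varepsilon$ to $b$, then*
$$\sup_\Theta|V_\mu-V_{\tilde\mu}|\le\varepsilon\qquad\text{and}\qquad\int_0^1|V_\mu'-V_{\tilde\mu}'|\,d\theta\ge\varepsilon^\alpha.$$
*For $1\le p<1/\alpha$, the $p$-variation of $V_\mu'$ is unbounded along this sequence.*

*Proof.* Take $\mu$ from Lemma 3 and $\varepsilon=2\delta$. Part 1 shows that $0\le f_\mu\le\varepsilon$ and $f_{\tilde\mu}\equiv0$ on $\Theta$. At a test point $\theta$, we have $f_\mu(\theta\pm\delta)=0$ and $f_\mu(\theta)\ge2^L\delta^{1+\alpha}$. Summing over the $2^{-L}/\delta$ test points gives $\int|f_\mu'|\ge2\delta^\alpha\ge\varepsilon^\alpha$.

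On each interval $[\theta-\delta,\theta+\delta]$, the derivative changes by at least $\delta^\alpha$. The sum of the $p$th powers of these changes is at least $2^{-L}\delta^{\alpha p-1}$, which is unbounded if $\alpha p<1$. $\square$

The exponent $1/(n+2)$ that Corollary 1 gives for (8) therefore cannot be improved beyond $O(n^{-1/6})$.

### 4.2. A Three-Stage Problem

One additional stage lets us superpose saw blades of all scales.

**THEOREM 6.** *For every $\alpha\in(0,1)$, there is a three-stage problem (4) with $O(\alpha^{-6})$ variables, simple recourse, bounded data, and absolutely continuous conditional distributions, in which $\theta$ enters only one row of $T_3$, such that the expansion*
$$V(\theta)=V(\theta_0)+g_0(\theta-\theta_0)+O(|\theta-\theta_0|^{1+\alpha})\tag{10}$$
*holds for no $\theta_0\in\Theta$ and no $g_0\in\mathbb R$. The function $V$ is differentiable outside a countable set and twice differentiable nowhere.*

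*Proof.* Apply Lemma 3 with $\alpha/2$ in place of $\alpha$. For a shift $\tau\in\{0,2\delta,\dots,1/B-2\delta\}$, replace $(a,a',b)$ by $(a+\tau a',a'/2,b)$. This turns $f_\mu(\theta)$ into $f_\mu(\theta/2+\tau)$. Let $\varphi$ be the average of these functions over all shifts.

We have $0\le\varphi\le2\delta$ on $\Theta$, and $\varphi$ vanishes at even multiples of $2\delta$. If $\theta$ is an odd multiple of $2\delta$, then $\theta/2+\tau$ runs once through the odd multiples of $\delta$ modulo $1/B$. A fraction $2^{1-L}$ of them are test points, so $\varphi(\theta)\ge2\delta^{1+\alpha/2}$.

Next, add independent noise, uniform on $[-\kappa,\kappa]$ with $\kappa=\delta^2/(4n+2)$, to all $2n+1$ data entries of each shifted problem. The distributions become absolutely continuous and are supported in $[-2,2]^{2n+1}$. Each optimal value changes by at most $\delta^2/2$. Let $\psi$ be the new average, and write
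$$\Delta_s\psi(\theta)=2\psi(\theta)-\psi(\theta-s)-\psi(\theta+s).$$
Then
$$0\le\psi\le3\delta,\qquad\Delta_{2\delta}\psi\ge2\delta^{1+\alpha/2}\ \text{ at all odd multiples of }2\delta\text{ in }\Theta.\tag{11}$$

Averaging the positive part over the noise in $b$ gives a function with a Lipschitz derivative. Hence there is a constant $C$ such that the expected shortage minus $C\theta^2$ is concave in $\theta$ for every $x$. This property survives minimization over $x$ and averaging over $\tau$. Therefore,
$$\Delta_s\psi(\theta)\ge-2Cs^2\qquad\text{whenever }\theta\pm s\in\Theta.\tag{12}$$

We choose such functions $\psi_i$ with meshes satisfying $\delta_{i+1}\le\delta_i^2$, and set $V=-\sum_{i\ge1}2^{-i}\psi_i$. At an odd multiple $\theta$ of $2\delta_i$, we apply (12) to the earlier terms and (11) to the others:
$$-\Delta_{2\delta_i}V(\theta)\ge2^{1-i}\delta_i^{1+\alpha/2}-C_i\delta_i^2-6\delta_i^2.$$
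Here $C_i$ depends only on $\psi_1,\dots,\psi_{i-1}$. We can thus choose $\delta_i$ inductively so small that the right-hand side is at least $i\,\delta_i^{1+\alpha}$. Every $\theta_0\in\Theta$ lies within $2\delta_i$ of such a point $\theta$. If (10) held, this second difference would be $O(\delta_i^{1+\alpha})$, a contradiction.

It remains to describe the problem. The first stage has no decision. In the second stage, a uniform random variable selects $i$ with probability $2^{-i}$, together with a uniformly distributed shift $\tau$. Then $x\in[-1,1]^n$ is chosen. In the third stage, $(a,a',b)$ is drawn from the corresponding distribution, and the shortage is paid as in (8). The optimal value of this problem is $V$.

Finally, $V$ is a countable convex combination of functions of the form (8) with a common Lipschitz constant. By Theorem 2 and dominated convergence, it is differentiable outside a countable set. $\square$

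## 5. Conclusion

The envelope formula has the same form for all parameters of an MSLP, but the regularity of the resulting derivative depends on the matrices. For regular problems with deterministic, parameter-free matrices and bounded right-hand side slopes, second derivatives exist almost everywhere, whatever the distribution. One random matrix entry can destroy them everywhere, while first derivatives remain stable at the square-root rate. Once the parameter enters a matrix, no Hölder rate holds in all dimensions.

Three questions remain open. Our upper and lower bounds on the exponent for problem (8) are both inverse polynomial in $n$, but they do not match. We do not know whether the behavior in Corollary 2 can occur with complete recourse and bounded multipliers. Finally, Theorem 2 does not cover parameters in the columns of later decisions, such as a storage efficiency that acts in every period. For these, it would be useful to know whether $V'$ has finite $p$-variation for some $p$ that depends only on the horizon and the stage dimensions.
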